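\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,geometry}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\m}{\mathsf m}
\newcommand{\vv}{\mathbf v}

\begin{document}

\title{The utility loss from ignoring model uncertainty in a stochastic environment: a sharp bound and a threshold for total loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

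\begin{abstract}
\noindent
We study the wealth-equivalent utility loss $L$ of a power utility investor who has homothetic robust preferences but ignores model uncertainty. The market is Brownian with bounded predictable coefficients. Investment and consumption are subject to closed convex constraints that allow the zero portfolio. Let $\gamma$ be the risk aversion, $\bar\eta>0$ the largest ambiguity aversion coefficient, and $L_\flat$ the loss from never holding stocks. For $\gamma>1$, $\bar\eta\le1$ and deterministic interest and discount rates, we prove that $1-L\ge(1-L_\flat)^{\bar\eta/\gamma}$, whatever the market price of risk and the constraints. The exponent is sharp, and no bound of this kind holds if $\bar\eta>1$ or $\gamma<1$. For a fixed investment constraint, we then show that $L$ fails to stay away from $100\%$ in some environment if and only if the constraint set is unbounded and ambiguity aversion exceeds one in a direction in which exposure is capped. An explicit criterion decides, except at its critical value, whether this can happen with coefficients in a given compact set. In particular, when $\gamma>1$ and $\bar\eta>1$, a short-selling restriction can raise the loss from arbitrarily close to zero to exactly $100\%$.
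\end{abstract}

\section{Introduction}

The practical case for robust portfolio selection rests on how much an investor loses without it. In the robust control approach of \citet{AHS}, the investor distrusts her reference model and evaluates each strategy under penalised alternatives. \citet{Maenhout} scales the penalty so that preferences are homothetic, and \citet{UW} let ambiguity aversion vary across sources of risk. The usual measure of the value of robustness is the \emph{utility loss}: the fraction of wealth that such an investor forgoes by following the strategy that is optimal in the reference model. It has been computed in parametric models; see, for example, \citet{FL}, and \citet{LM} for other sub-optimal strategies. It is also natural to expect portfolio constraints to limit the loss, since they reduce the effect of estimation errors in static problems \citep{JM}.

\citet{GS} bring these themes together. They solve the robust investment-consumption problem with convex constraints and bounded random coefficients, and express the utility loss $L$ through a backward stochastic differential equation (BSDE). Their analysis leaves three questions open. First, the only general estimate is $0\le L\le1$. Second, the BSDE is solved only for bounded constraint sets, which excludes the short-selling restriction, and they remark that its solution might otherwise be unbounded. Third, their finding that a short-selling restriction always reduces the loss comes from experiments with constant coefficients.

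This paper addresses all three questions, in a Brownian filtration and for constraints that allow the zero portfolio. The answers turn on whether ambiguity aversion exceeds one. Let $\gamma$ be the risk aversion and $\bar\eta>0$ the largest ambiguity aversion coefficient.

Our first result is a bound that does not involve the market price of risk or the constraints. Suppose that the interest and discount rates are deterministic, and measure a strategy by its logarithmic certainty equivalent gain over staying out of the stock market. If $\gamma>1$ and $\bar\eta\le1$, the investor who ignores model uncertainty keeps at least the fraction $1-\bar\eta/\gamma$ of the robust optimal gain (Theorem \ref{thm:bound}). This fraction cannot be improved. If $\bar\eta>1$ or $\gamma<1$, she can lose almost everything in a market where the available gain is almost zero (Theorem \ref{thm:sharp}).

Our second result determines when the loss can be total. To each fixed constraint set we attach an explicit number $\ell\in(0,\infty]$. To each compact set of coefficient values we attach a width $w$, which, without consumption constraints, is the range of the logarithmic wealth-consumption ratio. If $w<\ell$, the loss stays away from one, uniformly over all environments with values in that set. If $w>\ell$, a single switch between two regimes can leave the BSDE without a bounded solution, and for $\gamma>1$ the initial loss is then exactly one (Theorem \ref{thm:total}). The number $\ell$ is finite precisely when the constraint set is unbounded and ambiguity aversion exceeds one in some direction in which exposure is capped. For such constraints and $\gamma>1$, imposing the constraint can turn an arbitrarily small loss into a total one (Theorem \ref{thm:reversal}). Thus the protective effect of a short-selling restriction does not extend to stochastic environments.

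The closest precedent that we know for the threshold is \citet{GMX}. They evaluate isoelastic portfolios with another utility function over long horizons, and their counterexample has a risk aversion at low wealth that exceeds the isoelastic one by more than one. \citet{Nutz} compares optimal values across risk aversions, whereas we need the value of one investor's strategy to another investor. \citet{KW} and \citet{FMW} give sharp conditions for, respectively, the martingale property of the dual optimiser and the boundedness of the solution to the BSDE for the optimal value. Both properties hold when the coefficients are bounded, so the failure found here is of a different kind.

Our tools have the following origins. The BSDE treatment of constraints is due to \citet{HIM} and \citet{CH}. Lemma \ref{lem:euler} is a pointwise form of the auxiliary market of \citet{CK}. Proving a bound and its sharpness from one special function is in the spirit of \citet{Burkholder}. The accelerating clock in our example is a device also used by \citet{FMW}.

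Section \ref{sec:statement} sets up the model. Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:special} computes $\ell$ in closed form for the short-selling restriction, and Section \ref{sec:conclusion} concludes.

\section{Statement of the Problem}\label{sec:statement}

In this section, we recall the model of \citet{GS} and rewrite it in terms of logarithmic certainty equivalents.

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration, and write $\E_t$ for the conditional expectation given $\mathcal F_t$. The investor chooses a risk exposure $p(t)\in\Gamma(t)\subset\R^n$ and a consumption rate $c(t)$ in a non-empty set $\mathscr C=[\underline c,\overline c]\cap(0,\infty)$, where $0\le\underline c\le\overline c\le\infty$. Her wealth follows
\[
dX=X\,[r+p^\top\theta-c]\,dt+X\,p^\top dW .
\]
Here $r$ is the interest rate and $\theta$ the market price of risk. With $\rho$ denoting the discount rate, we call $\m=(r,\rho,\theta)$ the \emph{environment}. The following assumption is in force throughout.

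\begin{assumption}\label{ass:main}
The environment is bounded and predictable. The set $\Gamma(t)$ is closed and convex, contains $0$, and depends predictably on $(t,\omega)$.
\end{assumption}

Preferences are given by $\gamma\in(0,1)\cup(1,\infty)$, a weight $\beta>0$ on terminal wealth, and the ambiguity aversion matrix $H=\mathrm{diag}(\eta_1,\dots,\eta_n)$ with $\eta_i\ge0$. We set
\[
\bar\eta:=\max_i\eta_i,\qquad R:=\gamma I+H,\qquad \lambda:=1-\frac1\gamma .
\]
The robust value $V$ of a strategy obeys the recursion
\[
V(t)=\inf_\phi\E^{\phi}_t\bigg[\int_t^Te^{-\int_t^s\rho}\Big(\frac{(cX)^{1-\gamma}}{1-\gamma}+\frac{1-\gamma}2\phi^\top H^{-1}\phi\,V\Big)ds+e^{-\int_t^T\rho}\beta\frac{X(T)^{1-\gamma}}{1-\gamma}\bigg],
\]
where $W$ has drift $\phi$ under $\E^\phi$, and $\phi_i=0$ if $\eta_i=0$. Write $V=(Xe^y)^{1-\gamma}/(1-\gamma)$, and let $z$ be the volatility of $y$. It\^o's formula and pointwise minimisation give $\phi=-H(p+z)$ and
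\begin{equation}\label{eq:bsde}
-dy=\big[k+h(y,c)+g_H(\theta,z,p)\big]dt-z^\top dW,\qquad y(T)=y_T:=\frac{\log\beta}{1-\gamma},
\end{equation}
where $k:=r-\rho/(1-\gamma)$ and
\[
h(y,c):=\frac{(ce^{-y})^{1-\gamma}}{1-\gamma}-c,\qquad
g_H(\theta,z,p):=p^\top\theta-\frac12|p|^2-\frac12(p+z)^\top(R-I)(p+z).
\]
We take \eqref{eq:bsde} as the definition of the value of a strategy, and write $g_0$ for $g_H$ with $H=0$.

The function $h^*(y):=\max_{c\in\mathscr C}h(y,c)$ is decreasing and continuously differentiable, and the maximum is attained at $\Proj_{\mathscr C}(e^{\lambda y})$. The robust optimal value $(y^*,z^*)$ and the ambiguity-neutral optimal value $(y_0,z_0)$ solve the BSDEs with terminal value $y_T$ and drivers
\[
f^*:=k+h^*(y)+\max_{p\in\Gamma(t)}g_H(\theta,z,p),\qquad
f_0:=k+h^*(y)+\max_{p\in\Gamma(t)}g_0(\theta,z,p).
\]
An investor who ignores model uncertainty uses the maximisers in $f_0$, namely
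\[
p_0=\Proj_{\Gamma(t)}\Big(\frac\theta\gamma-\lambda z_0\Big),\qquad c_0=\Proj_{\mathscr C}\big(e^{\lambda y_0}\big).
\]
The robust value $\widetilde y$ of this strategy has the driver
\[
\widetilde f(t,y,z):=k+h(y,c_0(t))+g_H(\theta,z,p_0(t))
\]
and the terminal value $y_T$. We call this equation the \emph{loss BSDE}. The utility loss is
\begin{equation}\label{eq:loss}
L(t):=1-\exp\big(\widetilde y(t)-y^*(t)\big).
\end{equation}

\begin{remark}
With $Y=e^{-\lambda y^*}$, $Y_0=e^{-\lambda y_0}$ and $\widetilde Y=e^{-\lambda\widetilde y}$, these are the BSDEs and the loss $1-(\widetilde Y/Y)^{\gamma/(1-\gamma)}$ of \citet{GS}, with one difference. In the equations for $Y$ and $Y_0$ they write the consumption term as $cY$. Maximisation gives $[(cY)^{1-\gamma}-(1-\gamma)cY]/\gamma$, which is what we use. The two expressions agree when the consumption constraint is slack.
\end{remark}

\section{Main Results}\label{sec:main}

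In this section, we first define the loss when $p_0$ is unbounded. We then prove the universal bound and its sharpness, characterise total loss, and compare the losses with and without a constraint.

\subsection{Utility Loss under Unbounded Constraints}

For a predictable process $a$, we write $a\in\BMO$ if $\E_\tau\int_\tau^T|a|^2dt$ is bounded uniformly over stopping times $\tau$.

\begin{definition}
A driver $f$ is \emph{regular} if it is non-increasing in $y$, is locally Lipschitz in $y$ uniformly in $(t,\omega,z)$, and satisfies
\[
|f(t,0,0)|\le a(t)^2,\qquad |f(t,y,z)-f(t,y,z')|\le\big(a(t)+C|z|+C|z'|\big)|z-z'|
\]
for some constant $C$ and some non-negative $a\in\BMO$. A \emph{test process} is a bounded It\^o process $dy=b\,dt+z^\top dW$ with $z\in\BMO$. Its \emph{defect} is $\D_fy:=b+f(t,y,z)$. It is a \emph{subsolution} if $\D_fy\ge0$ and a \emph{supersolution} if $\D_fy\le0$.
\end{definition}

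The next lemma collects the standard facts that we need.

\begin{lemma}\label{lem:bsde}
Let $f$ be regular and let $\tau\le T$ be a stopping time. The following assertions hold on $[0,\tau]$.
\begin{enumerate}
\item[(i)] If $\int_0^\tau a^2dt$ is bounded, the BSDE has a bounded solution for each bounded terminal value, and the limit of a uniformly bounded monotone sequence of solutions is a solution. If $|f(t,0,z)|\le C_0+C|z|^2$, bounded solutions satisfy $|y|\le\|y(\tau)\|_\infty+C_0T$.
\item[(ii)] A bounded solution is a test process. The $\BMO$ norm of $z$ is controlled by $\|y\|_\infty$, the $\BMO$ norm of $a$ and the constants of $f$.
\item[(iii)] If $y$ is a subsolution, $y'$ is a supersolution and $y(\tau)\le y'(\tau)$, then $y\le y'$.
\item[(iv)] If $y$ is a bounded solution and $y'$ is a test process with bounded defect and $y'(\tau)=y(\tau)$, then
\[
|y(t)-y'(t)|\le C'\,\E_t\Big[\Big(\int_t^\tau|\D_fy'|\,ds\Big)^{\kappa}\Big]^{1/\kappa}.
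\]
Here $C'$ and $\kappa>1$ depend only on $C$ and on bounds for the $\BMO$ norms of $a$, $z$ and $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) is the theorem of \citet{Kob} in the form given by \citet[Proposition 1 and Lemma 2]{BH}. For (ii), when $N$ is large, the bounded process $e^{Ny}$ has drift at least $c|z|^2-C''(1+a^2)$ for some constants $c,C''>0$. Localising and taking conditional expectations gives the claim.

For (iii) and (iv), write $f(t,y,z)-f(t,y',z')=A(y-y')+B^\top(z-z')$, where $A\le0$ is bounded and $B\in\BMO$. By \citet[Theorems 2.3 and 3.1]{Kaz}, $\mathcal E(\int B^\top dW)$ is the density process of a probability measure $\mathbb Q$, and it satisfies a reverse H\"older inequality whose exponent and constant depend only on a bound for the $\BMO$ norm of $B$. The process
\[
e^{\int_0^tA}(y-y')(t)-\int_0^te^{\int_0^sA}(\D_fy-\D_fy')\,ds
\]
is a local $\mathbb Q$-martingale. In (iii), its first term is therefore a bounded $\mathbb Q$-submartingale with non-positive terminal value. In (iv), the whole process is a bounded $\mathbb Q$-martingale, and H\"older's inequality gives the estimate.
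\end{proof}

Since $0\in\Gamma(t)$ and $g_H$ has Hessian $-R$ in $p$, the maximisers in $f^*$ and $f_0$ satisfy $|p|\le C(|\theta|+|z|)$. Hence $f^*$ and $f_0$ are regular with constant $a$, so that $y^*$ and $y_0$ exist and are unique among bounded solutions. It follows that $p_0\in\BMO$ and that $c_0$ stays in a compact subset of $(0,\infty)$. Thus $\widetilde f$ is regular with $a=C(1+|p_0|)$. Moreover, $\widetilde f\le f^*\le f_0$, and so $y^*\le y_0$.

Lemma \ref{lem:bsde}(i) does not apply to $\widetilde f$ on all of $[0,T]$. We therefore let the investor ignore model uncertainty until
\[
\tau_N:=\inf\Big\{t:\int_0^t|p_0|^2ds\ge N\Big\}\wedge T
\]
and act optimally afterwards. Her value $y^N$ equals $y^*$ on $[\tau_N,T]$ and is the bounded solution with driver $\widetilde f$ on $[0,\tau_N]$. As $y^*$ is a supersolution for $\widetilde f$, we have $y^{N+1}\le y^*$. Comparison on $[0,\tau_N]$ then gives $y^{N+1}\le y^N$.

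\begin{definition}
We set $\widetilde y:=\lim_{N\to\infty}y^N$, with values in $[-\infty,\infty)$, and define $L\in[0,1]$ by \eqref{eq:loss}. We say that $L$ \emph{stays away from one} if there is $\varepsilon>0$ such that, almost surely, $L(t)\le1-\varepsilon$ for all $t$.
\end{definition}

This definition agrees with that of \citet{GS} whenever the loss BSDE has a bounded solution, as we now check.

\begin{lemma}\label{lem:loss}
The loss stays away from one if and only if the loss BSDE has a bounded solution, and this solution is then $\widetilde y$. Moreover, $\widehat y\le\widetilde y$ for every subsolution $\widehat y$ for $\widetilde f$ with $\widehat y(T)\le y_T$.
\end{lemma}

\begin{proof}
Such a process $\widehat y$ is also a subsolution for $f^*$, so $\widehat y\le y^*$. Comparison on $[0,\tau_N]$ gives $\widehat y\le y^N$, and hence $\widehat y\le\widetilde y$. In particular, $\widetilde y$ is bounded if a bounded solution exists. Conversely, if $\widetilde y$ is bounded, it solves the BSDE on each $[0,\tau_N]$ by Lemma \ref{lem:bsde}(i). Almost surely $\tau_N=T$ for large $N$, so it is a solution on $[0,T]$. Uniqueness follows from Lemma \ref{lem:bsde}(ii) and (iii).
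\end{proof}

\subsection{A Universal Bound on the Utility Loss}

Let $\underline k$ be a bounded measurable deterministic function with $\underline k\le k$. We take $\underline k=k$ when $r$ and $\rho$ are deterministic. Define
\[
-\frac{dy_\flat}{dt}=\underline k+h^*(y_\flat),\qquad y_\flat(T)=y_T,\qquad L_\flat:=1-e^{y_\flat-y^*}.
\]
Then $L_\flat\ge0$, because $y_\flat$ is a subsolution for $f^*$. For deterministic $r$ and $\rho$, $L_\flat$ is the utility loss of an investor who consumes optimally but never holds stocks.

\begin{lemma}\label{lem:euler}
Let $\vartheta:=\gamma(p_0+\lambda z_0)$ and $\delta:=p_0^\top(\theta-\vartheta)$. Then $\delta\ge0$, and for all $z\in\R^n$,
\begin{align}
g_H(\theta,\lambda z_0+z,p_0)-\lambda g_0(\theta,z_0,p_0)
&=\frac1\gamma\Big(\delta+\frac{|\vartheta|^2}2\Big)-\frac12\Big(\frac\vartheta\gamma+z\Big)^\top(R-I)\Big(\frac\vartheta\gamma+z\Big),\label{eq:euler}\\
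\max_{p\in\Gamma(t)}g_H(\theta,z,p)&\le\delta+\frac{|\vartheta|^2}2-\frac12(\vartheta+z)^\top(I-R^{-1})(\vartheta+z).\label{eq:dual}
\end{align}
If $\Gamma=\R^n$, then $\vartheta=\theta$, $\delta=0$, and \eqref{eq:dual} is an equality.
\end{lemma}

\begin{proof}
The gradient of $g_0(\theta,z_0,\cdot)$ at its maximiser $p_0$ is $\theta-\vartheta$. Hence
\begin{equation}\label{eq:foc}
p^\top\theta\le\delta+p^\top\vartheta\qquad\text{for all }p\in\Gamma(t),
\end{equation}
and $p=0$ gives $\delta\ge0$. Put $S:=\delta+|\vartheta|^2/2$. Since $\vartheta-p_0=(\gamma-1)(p_0+z_0)$, we have
\[
p_0^\top\theta-\frac{|p_0|^2}2=S-\frac{(\gamma-1)^2}2|p_0+z_0|^2,\qquad
g_0(\theta,z_0,p_0)=S-\frac{\gamma(\gamma-1)}2|p_0+z_0|^2 .
\]
The first expression minus $\lambda$ times the second equals $S/\gamma$. Together with $p_0+\lambda z_0=\vartheta/\gamma$, this proves \eqref{eq:euler}.

By \eqref{eq:foc}, with $v=p+z$,
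\[
g_H(\theta,z,p)\le S-\tfrac12|\vartheta+z-v|^2-\tfrac12v^\top(R-I)v .
\]
The right-hand side is maximal at $v=R^{-1}(\vartheta+z)$, which gives \eqref{eq:dual}. If $\Gamma=\R^n$, the gradient $\theta-\vartheta$ vanishes and this maximiser is feasible.
\end{proof}

\begin{theorem}\label{thm:bound}
Suppose that $\gamma>1$ and $\bar\eta\le1$. Then the loss BSDE has a unique bounded solution, and
\begin{equation}\label{eq:three}
\widetilde y\ \ge\ \Big(1-\frac1\gamma\Big)y_0+\frac{1-\bar\eta}\gamma\,y^*+\frac{\bar\eta}\gamma\,y_\flat .
\end{equation}
Consequently, $\widetilde y-y_\flat\ge(1-\bar\eta/\gamma)(y^*-y_\flat)$, that is,
\begin{equation}\label{eq:bound}
1-L(t)\ \ge\ \big(1-L_\flat(t)\big)^{\bar\eta/\gamma},\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha:=(1-\bar\eta)/\gamma$ and $\mu:=\bar\eta/\gamma$. The numbers $\lambda,\alpha,\mu$ are non-negative and sum to one. The test process $\widehat y:=\lambda y_0+\alpha y^*+\mu y_\flat$ has terminal value $y_T$ and defect $\D_{\widetilde f}\,\widehat y=\mu(k-\underline k)+D_c+D_p$, where
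\begin{align*}
D_c&:=h(\widehat y,c_0)-\lambda h^*(y_0)-\alpha h^*(y^*)-\mu h^*(y_\flat),\\
D_p&:=g_H(\theta,\lambda z_0+\alpha z^*,p_0)-\lambda g_0(\theta,z_0,p_0)-\alpha\max_{p\in\Gamma(t)}g_H(\theta,z^*,p).
\end{align*}
We show that both terms are non-negative.

\emph{The investment term.} Let $x:=\vartheta+z^*$ and $R_i:=\gamma+\eta_i>1$. Then $\vartheta/\gamma+\alpha z^*=\mu\vartheta+\alpha x$, and Lemma \ref{lem:euler} gives
\[
D_p\ge\mu\delta+\frac12\sum_{i=1}^n\Big[\mu\vartheta_i^2+\alpha\frac{R_i-1}{R_i}x_i^2-(R_i-1)(\mu\vartheta_i+\alpha x_i)^2\Big].
\]
By the Cauchy--Schwarz inequality,
\[
(R_i-1)(\mu\vartheta_i+\alpha x_i)^2\le\big[(R_i-1)\mu+R_i\alpha\big]\Big[\mu\vartheta_i^2+\alpha\frac{R_i-1}{R_i}x_i^2\Big].
\]
The first factor on the right equals $1+(\eta_i-\bar\eta)/\gamma\le1$. Hence $D_p\ge0$.

\emph{The consumption term.} Let $\chi:=c_0^{-\gamma}e^{(\gamma-1)y_0}$. The optimality of $c_0$ gives $(\chi-1)(c-c_0)\le0$ for all $c\in\mathscr C$. For such $c$ and any $y$,
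\[
h(y,c)\le(\chi-1)c_0-\frac1\lambda\Big[\lambda\chi c+\frac1\gamma c^{1-\gamma}e^{(\gamma-1)y}\Big]\le(\chi-1)c_0-\frac1\lambda\chi^\lambda e^{\lambda y},
\]
by the arithmetic-geometric mean inequality with weights $\lambda$ and $1/\gamma$. Since $\gamma\alpha+\gamma\mu=1$, the convexity of the exponential function yields
\[
\alpha h^*(y^*)+\mu h^*(y_\flat)\le\frac{(\chi-1)c_0}\gamma-\frac{\chi^\lambda}{\gamma-1}e^{(\gamma-1)(\alpha y^*+\mu y_\flat)} .
\]
Add $\lambda h^*(y_0)=-\lambda c_0-\chi c_0/\gamma$ to both sides and use $\chi^\lambda=c_0^{1-\gamma}e^{(\gamma-1)\lambda y_0}$. The right-hand side becomes $h(\widehat y,c_0)$, so $D_c\ge0$.

Thus $\widehat y$ is a subsolution, and Lemma \ref{lem:loss} gives \eqref{eq:three} and the bounded solution. Finally, \eqref{eq:bound} follows from \eqref{eq:three} and $y_0\ge y^*$.
\end{proof}

The next theorem shows that neither the exponent nor the range of parameters can be improved, even in a complete market without an investment constraint.

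\begin{theorem}\label{thm:sharp}
Let $\Gamma=\R^n$ and $\bar\eta>0$, and fix $T$, $\beta$, $\mathscr C$ and constants $r$ and $\rho$.
\begin{enumerate}
\item[(i)] If $\gamma>1$ and $\bar\eta\le1$, then
\[
\sup_\theta\frac{\log(1-L(0))}{\log(1-L_\flat(0))}=\frac{\bar\eta}\gamma,
\]
where $\theta$ ranges over the bounded predictable processes with $L_\flat(0)>0$.
\item[(ii)] If $\bar\eta>1$ or $\gamma<1$, then for each $\varepsilon>0$ there is a bounded predictable $\theta$ with $L_\flat(0)<\varepsilon$ and $L(0)>1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use only a Brownian motion $W_i$ with $\eta_i=\bar\eta$. Since $H$ is diagonal, solutions of the one-dimensional BSDEs also solve the $n$-dimensional ones. We may therefore take $n=1$ and $R=\gamma+\bar\eta$.

Fix $0<a<1<b$. For $K>1/T$, let $\theta=K$ until the earlier of time $1/K$ and the exit of $\mathcal E(-KW)$ from $(a,b)$, and let $\theta=0$ afterwards. Put $\xi:=\mathcal E(-\int\theta\,dW)\in[a,b]$. By Brownian scaling, $\xi(1/K)$ converges in law, as $K\to\infty$, to the $\{a,b\}$-valued random variable $\xi_\infty$ with mean one.

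By Lemma \ref{lem:euler}, the substitutions
\[
A^*=y^*-\log\xi,\qquad A_0=y_0-\log\xi,\qquad \widetilde A=\widetilde y-\lambda y_0-\tfrac1\gamma\log\xi
\]
turn the three BSDEs into equations of the form
\begin{equation}\label{eq:A}
-dA=\big[F(t,A)-\tfrac s2v^2\big]dt-v\,dW,
\end{equation}
with $s=1-1/R$, $s=\lambda$ and $s=R-1$, respectively. In the first two equations $F=k+h^*(A+\log\xi)$. In the third,
\[
F=\frac k\gamma+h\Big(A+\lambda y_0+\frac1\gamma\log\xi,\,c_0\Big)-\lambda h^*(y_0).
\]
Lemma \ref{lem:bsde}(i) bounds $A^*$ and $A_0$ uniformly in $K$. It then provides a solution $\widetilde A$ of the third equation that is also bounded uniformly in $K$, and this solution corresponds to $\widetilde y$ by Lemma \ref{lem:loss}. Hence $F(t,A(t))$ is bounded uniformly in $K$ in all three cases.

By \eqref{eq:A}, $\exp(-s(A+\int_0^\cdot F\,dt))$ is a bounded martingale. Therefore
\[
A(0)=-\tfrac1s\log\E\big[e^{-sA(1/K)}\big]+O(1/K),
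\]
with the first term read as $\E[A(1/K)]$ if $s=0$. On $[1/K,T]$ we have $y^*=y_0=\widetilde y=y_\flat$. Let $M(s):=s^{-1}\log\E[\xi_\infty^s]$ and $M(0):=\E[\log\xi_\infty]$, and put $s_1:=1-1/R$ and $s_2:=(R-1)/\gamma$. As $K\to\infty$, we obtain
\[
y^*(0)-y_\flat(0)\to G:=-M(s_1),\qquad
\widetilde y(0)-y_\flat(0)\to\widetilde G:=-\lambda M(\lambda)-\frac{M(s_2)}\gamma .
\]
Thus $L_\flat(0)\to1-e^{-G}$ and $L(0)\to1-e^{\widetilde G-G}$. It remains to choose $a$ and $b$.

\emph{Case $\gamma>1$ and $\bar\eta\le1$.} Here $0<\lambda<s_1<s_2\le1$. Take $a=e^{-N}$ and $b=e^{(R-1)N}$. As $N\to\infty$,
\[
-\frac{M(s)}N\to\min\Big\{1,\frac{(R-1)(1-s)}s\Big\},\qquad 0<s\le1 .
\]
The limit is $1$ at $\lambda$ and at $s_1$, and it is $1-\bar\eta$ at $s_2$. So $G/N\to1$ and $\widetilde G/N\to1-\bar\eta/\gamma$. Together with Theorem \ref{thm:bound}, this proves (i).

\emph{Case $\bar\eta>1$.} For $s\le1$ we have $\log a\le M(s)\le0$. Fix $a$ close to one, so that $G$ is small and $M(\lambda)$ is bounded, uniformly in $b$. Since $s_2>1$, we have $\E[\xi_\infty^{s_2}]\ge(1-a)b^{s_2-1}\to\infty$ as $b\to\infty$. Hence $\widetilde G\to-\infty$.

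\emph{Case $\gamma<1$.} Choose $s'$ with $\lambda<s'<\min\{0,s_1,s_2\}$, take $b=1+a^{-s'}$, and let $a\to0$. Then $\mathbb P(\xi_\infty=a)\sim a^{-s'}$. Thus $M(s)\to0$ for every $s>s'$, whereas $\lambda M(\lambda)=\log\E[\xi_\infty^\lambda]\to\infty$. Hence $G\to0$ and $\widetilde G\to-\infty$, which completes the proof of (ii).
\end{proof}

\begin{remark}
The value one has a simple informal explanation. Optimality in the reference model controls expected marginal utility, that is, the moment of wealth of order $-\gamma$. With $H=\eta I$, the robust evaluation involves the moment of order $1-\gamma-\eta$. The former controls the latter only when $\eta\le1$.
\end{remark}

\subsection{Total Utility Loss}

From now on, $\Gamma$ is a fixed closed convex set containing $0$, and the environment takes values in a non-empty compact set $\mathcal M\subset\R^2\times\R^n$. We introduce one number for $\Gamma$ and one for $\mathcal M$.

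Let $\Gamma_\infty:=\bigcap_{t>0}\Gamma/t$ be the recession cone of $\Gamma$ and $\Gamma_\infty^\circ$ its polar cone. Denote the projections onto these cones by $P$ and $P^\circ$. Every $\zeta\in\R^n$ is the orthogonal sum $P\zeta+P^\circ\zeta$. Define
\begin{equation}\label{eq:q}
q(s,\zeta):=(1+s)|P\zeta|^2+\gamma s|P^\circ\zeta|^2+(P\zeta+s\zeta)^\top(R-I)(P\zeta+s\zeta)
\end{equation}
and $\bar q(s):=\max_{|\vv|=1}q(s,\vv)$. The \emph{critical width} is
\[
\ell:=\int_{-\infty}^\infty\frac{ds}{\bar q(s)}\quad\text{if $\bar q>0$ on $\R$},\qquad \ell:=\infty\quad\text{otherwise}.
\]

\begin{proposition}\label{prop:ell}
We have $\ell<\infty$ if and only if
\begin{equation}\label{eq:cond}
\Gamma\text{ is unbounded, and there is }\nu\in\R^n\text{ with }\ \sup_{p\in\Gamma}\nu^\top p<\infty\ \text{ and }\ \nu^\top H\nu>|\nu|^2 .
\end{equation}
In this case $\bar q(s)/(1+s^2)$ lies between two positive constants. Otherwise $\bar q(0)\le0$ or $\bar q(-1)\le0$.
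\end{proposition}

\begin{proof}
The set $\Gamma$ is bounded if and only if $\Gamma_\infty=\{0\}$, and $\Gamma_\infty^\circ$ is the closure of $\{\nu:\sup_{p\in\Gamma}\nu^\top p<\infty\}$ \citep[Theorem 8.4 and Corollary 14.2.1]{Rock}. If $\Gamma$ is bounded, then $\bar q(0)=0$. If no $\nu$ as in \eqref{eq:cond} exists, then $q(-1,\vv)=(P^\circ\vv)^\top(H-I)P^\circ\vv\le0$ for all $\vv$.

Now suppose that \eqref{eq:cond} holds with $|\nu|=1$, and take a unit vector $\vv\in\Gamma_\infty$. Then
\[
q(s,\vv)=(1+s)\big[-s+(1+s)\vv^\top R\vv\big],\qquad q(s,\nu)=\gamma s(1+s)+(\nu^\top H\nu-1)s^2 .
\]
The first function is positive on $(-1,0]$. The second is positive elsewhere and grows quadratically. As $\bar q$ is continuous and grows at most quadratically, the result follows.
\end{proof}

To define the second number, put $u:=-\lambda y_0$ and $\zeta:=-\lambda z_0$. When the consumption constraint is slack, $e^u$ is the wealth-consumption ratio of the investor who ignores model uncertainty. The BSDE for $y_0$ becomes
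\begin{equation}\label{eq:u}
-du=[j(u)+\Lambda(\m,\zeta)]\,dt-\zeta^\top dW,\qquad u(T)=\tfrac1\gamma\log\beta .
\end{equation}
Here $j(u):=-\lambda h^*(-u/\lambda)$ is decreasing and continuously differentiable, and it equals $e^{-u}$ without consumption constraints. With $p(\theta,\zeta):=\Proj_\Gamma(\theta/\gamma+\zeta)$, so that $p_0=p(\theta,\zeta)$, the second term is
\[
\Lambda(\m,\zeta):=\frac{(1-\gamma)r-\rho}\gamma+(1-\gamma)\Big[p(\theta,\zeta)^\top\Big(\frac\theta\gamma+\zeta\Big)-\frac12|p(\theta,\zeta)|^2\Big]+\frac\gamma2|\zeta|^2 .
\]
Let $\m_+$ maximise and $\m_-$ minimise $\Lambda(\cdot,0)$ over $\mathcal M$, with values $Q_+$ and $Q_-$. Let $u_\pm$ solve
\begin{equation}\label{eq:upm}
-\frac{du_\pm}{dt}=j(u_\pm)+Q_\pm,\qquad u_\pm(T)=\tfrac1\gamma\log\beta .
\end{equation}
By comparison, $u_-\le u\le u_+$ in every $\mathcal M$-valued environment. The \emph{width} of $\mathcal M$ is
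\[
w:=\max_{t\in[0,T]}\big[u_+(t)-u_-(t)\big].
\]

We shall compare $\widetilde y$ with functions of $u$. For a twice continuously differentiable $\psi$, the drift of $\psi(u)$ plus $g_H(\theta,\psi'(u)\zeta,p_0)$ equals
\begin{equation}\label{eq:ito}
\tfrac12\psi''(u)|\zeta|^2-\psi'(u)j(u)+\mathcal H(\m,\psi'(u),\zeta),
\end{equation}
where $\mathcal H(\m,s,\zeta):=g_H(\theta,s\zeta,p(\theta,\zeta))-s\Lambda(\m,\zeta)$. The function $q$ describes $\mathcal H$ when the hedging demand is large.

\begin{lemma}\label{lem:asym}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\m\in\mathcal M$, $s\in\R$ and $\zeta\in\R^n$,
\[
\big|\mathcal H(\m,s,\zeta)+\tfrac12q(s,\zeta)\big|\le(1+|s|)\big(\varepsilon|\zeta|^2+C_\varepsilon\big).
\]
\end{lemma}

\begin{proof}
As $t\to\infty$, the sets $\Gamma/t$ decrease to $\Gamma_\infty$. Every limit point of the bounded family $t^{-1}\Proj_\Gamma(t\vv)=\Proj_{\Gamma/t}(\vv)$ lies in $\Gamma_\infty$ and is at least as close to $\vv$ as $P\vv$ is. So the family converges to $P\vv$. Projections are $1$-Lipschitz, so the convergence is uniform on the unit sphere. Hence $p(\theta,\zeta)=P\zeta+o(|\zeta|)$ as $|\zeta|\to\infty$, uniformly on $\mathcal M$.

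The function $\mathcal H+\frac12s^2\zeta^\top(R-I)\zeta$ is affine in $s$. Apart from the bounded term involving $r$ and $\rho$, its two coefficients are quadratic forms in $(p,\theta,\zeta)$. Dropping that term and replacing $(p,\theta)$ by $(P\zeta,0)$ therefore changes $\mathcal H$ by at most $(1+|s|)(\varepsilon|\zeta|^2+C_\varepsilon)$. After this replacement, $\Lambda$ becomes $\frac12|P\zeta|^2+\frac\gamma2|P^\circ\zeta|^2$ and $\mathcal H$ becomes $-q/2$.
\end{proof}

\begin{theorem}\label{thm:total}
Let $\Gamma$ be a fixed closed convex set containing $0$, and let $\mathcal M$ be compact.
\begin{enumerate}
\item[(i)] If $w<\ell$, there is $\varepsilon>0$ such that $L\le1-\varepsilon$ on $[0,T]$ in every $\mathcal M$-valued environment. In particular, the loss BSDE has a unique bounded solution.
\item[(ii)] If $w>\ell$, there is a stopping time $\varsigma<T$ such that, in the environment
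\[
\m(t)=\m_+\mathbf 1_{\{t\le\varsigma\}}+\m_-\mathbf 1_{\{t>\varsigma\}},
\]
the loss does not stay away from one and the loss BSDE has no bounded solution. If $\gamma>1$, then $L(0)=1$ in this environment.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertion (i).} The ordinary differential equation (ODE) $s'=\max\{\bar q(s),0\}$ has a locally Lipschitz right-hand side. If $\ell=\infty$, it has a constant solution by Proposition \ref{prop:ell}. If $\ell<\infty$, its maximal solutions live on intervals of length $\ell>w$. In both cases it has a solution on $[0,w]$. By continuous dependence, so does $s'=\max\{\bar q(s),0\}+\varepsilon_0$ for some $\varepsilon_0>0$. A primitive $\psi$ of this solution satisfies $\psi''\ge\bar q(\psi')+\varepsilon_0$ on $[0,w]$. We choose it so that $\psi\le\min\{0,y_T\}$.

For $C_1\ge0$, consider the test process
\[
\widehat y(t):=\psi\big(u(t)-u_-(t)\big)-C_1(T-t)\le0 .
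\]
Its defect for $\widetilde f$ is
\[
C_1+k+h(\widehat y,c_0)-\psi'\Big(j(u)+\frac{du_-}{dt}\Big)+\Big[\frac12\psi''|\zeta|^2+\mathcal H(\m,\psi',\zeta)\Big].
\]
The bracket is bounded below, by $q(s,\zeta)\le\bar q(s)|\zeta|^2$ and Lemma \ref{lem:asym} with $\varepsilon=\varepsilon_0/(2+2\|\psi'\|_\infty)$. The other terms are bounded below because $u_-\le u\le u_+$ and $h(\widehat y,c_0)\ge h(0,c_0)$. None of these bounds depends on the environment, so one choice of $C_1$ makes $\widehat y$ a subsolution in all of them. Lemma \ref{lem:loss} gives $\widetilde y\ge\min\psi-C_1T$. Since $y^*$ is bounded uniformly over the environments by Lemma \ref{lem:bsde}(i), assertion (i) follows.

\medskip
\emph{Assertion (ii).} We construct a barrier, then an environment in which $u$ moves in the directions that make the barrier a supersolution, and finally apply comparison.

\emph{Step 1: the barrier.} Choose $t_0<T$ and an open interval $J=(x_-,x_+)$ of length greater than $\ell$ whose closure $\bar J$ lies in $(u_-(t_0),u_+(t_0))$. Define $\varepsilon\in(0,1/3)$ by $x_+-x_-=\ell/(1-3\varepsilon)$. The ODE $s'=(1-3\varepsilon)\bar q(s)$ has a solution on $J$ that increases from $-\infty$ to $\infty$. Let $\psi$ be its primitive with minimum zero. Then
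\[
\psi''=(1-3\varepsilon)\bar q(\psi'),\qquad \psi(x)=\int_0^{\psi'(x)}\frac{s\,ds}{(1-3\varepsilon)\bar q(s)} .
\]
By Proposition \ref{prop:ell}, $\psi(x)\to\infty$ at both ends of $J$.

As $|s|\to\infty$, we have $q(s,\vv)/s^2\to\vv^\top(R-I)\vv$ uniformly over unit vectors, and $\bar q(s)/s^2$ has a positive limit. So $q(\psi'(x),\vv)/\bar q(\psi'(x))$ extends continuously to $x\in\bar J$ and is uniformly continuous. For $x\in J$, let $\vv_x$ be a unit vector that maximises $q(\psi'(x),\cdot)$. There is then $\Delta>0$ such that
\[
q(\psi'(x'),\vv_x)\ge(1-\varepsilon)\bar q(\psi'(x'))\qquad\text{for }x,x'\in J\text{ with }|x-x'|\le\Delta .
\]
For such $x,x'$ and $\zeta=a\vv_x$ with $a>0$, it follows that
\[
\tfrac12\psi''(x')a^2-\tfrac12q(\psi'(x'),\zeta)\le-\varepsilon\,\bar q(\psi'(x'))\,a^2 .
\]
Now $\bar q(s)$ is at least a positive multiple of $1+|s|$, and $j$ is bounded on $J$. Lemma \ref{lem:asym} therefore yields constants $\varepsilon_1>0$ and $a_0\ge1$ such that
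\begin{equation}\label{eq:barrier}
\tfrac12\psi''(x')a^2-\psi'(x')j(x')+\mathcal H(\m_+,\psi'(x'),a\vv_x)\le-\varepsilon_1a^2
\end{equation}
whenever $a\ge a_0$, $x,x'\in J$ and $|x-x'|\le\Delta$.

\emph{Step 2: the environment.} Choose $t_1\in(t_0,T)$ such that $t_1-t_0\le a_0^{-2}$ and $\bar J\subset(u_-(t),u_+(t))$ for all $t\in[t_0,t_1]$. Put $a(t):=(t_1-t)^{-1/2}$. Fix any $x_0\in J$ and consider the finite grid $(x_0+\Delta\mathbb Z)\cap J$. We build a solution $(u,\zeta)$ of \eqref{eq:u} together with its environment.

On $[0,t_0]$, let $\zeta=0$ and let $u$ solve $-du/dt=j(u)+Q_+$ with $u(t_0)=x_0$. This solution exists because $j$ is decreasing. From time $t_0$, let
\[
du=-[j(u)+\Lambda(\m_+,\zeta)]\,dt+\zeta^\top dW,\qquad \zeta(t)=a(t)\vv_{x(t)},
\]
where $x(t)$ is the grid point most recently visited by $u$. We run this equation until the exit time $\tau_J$ of $u$ from $J$, with $\tau_J:=t_1$ if there is no earlier exit.

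Between visits to different grid points, the equation has additive noise and a Lipschitz drift, so it has a strong solution. These visits cannot accumulate before $t_1$: the coefficients are bounded on $[t_0,t']$ for each $t'<t_1$, while $u$ moves by $\Delta$ between visits. By construction, $|u(t)-x(t)|\le\Delta$.

Before $\tau_J$ we have $|j(u)+\Lambda(\m_+,\zeta)|\le Ca(t)^2$, where $C$ does not depend on $J$, $x_0$ or $t_1$. With $N_0:=2C+2$, the process $e^{N_0u}$ has drift at least $N_0e^{N_0u}a(t)^2$. Hence
\begin{equation}\label{eq:submart}
e^{N_0u(t\wedge\tau_J)},\quad t_0\le t<t_1,\quad\text{is a bounded submartingale},
\end{equation}
and $\E\int_{t_0}^{\tau_J}a^2dt<\infty$. Since $\int_{t_0}^{t_1}a^2dt=\infty$, we conclude that $\tau_J<t_1$ almost surely.

After $\tau_J$, set $\zeta=0$ and let $u$ follow $-du/dt=j(u)+Q_+$ until the first time $\varsigma$ at which $u=u_-$. During this phase $u<u_+$, by uniqueness for the ODE. As $u_+(T)=u_-(T)$, we have $\varsigma<T$. After $\varsigma$, set $u=u_-$.

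The resulting process is a bounded solution of \eqref{eq:u} in the environment stated in the theorem. By uniqueness, $u=-\lambda y_0$ and $p_0=p(\theta,\zeta)$. In particular, $p_0$ is bounded on $[0,t']$ for each $t'<t_1$.

\emph{Step 3: comparison.} Suppose that, for some constant $C_1\ge0$,
\begin{equation}\label{eq:hyp}
k+h(y^N,c_0)\le C_1\quad\text{on }[0,T],\quad\text{for all }N.
\end{equation}
Then $y^N$ is a subsolution on $[0,\tau_N]$ for the regular driver $f_1(t,z):=C_1+g_H(\theta,z,p_0(t))$.

For $t'\in(t_0,t_1)$ and $t\le t'$, let $B(t):=\varepsilon_1\int_{t\vee t_0}^{t'}a(s)^2ds$. Take $t'$ so close to $t_1$ that $B(0)>\psi(x_0)$, and put
\[
\tau':=t'\wedge\inf\{t\ge t_0:\psi(u(t))\ge B(0)\}.
\]
On $[t_0,\tau']$ the process $u$ stays in a fixed compact subset of $J$, so $\tau'<\tau_J$. Thus
\[
\bar y(t):=\|y^*\|_\infty+\psi(u(t\vee t_0))-B(t)+C_2(T-t)
\]
is a test process on $[0,\tau']$. Here $C_2:=C_1+|g_H(\theta_+,0,p(\theta_+,0))|$, and $\theta_+$ is the market price of risk in $\m_+$.

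The defect of $\bar y$ for $f_1$ is non-positive on $[0,t_0]$ by the choice of $C_2$. It is non-positive on $[t_0,\tau']$ by \eqref{eq:ito} and \eqref{eq:barrier}. At time $\tau'$, either $B(\tau')=0$ or $\psi(u(\tau'))=B(0)$. In both cases $\bar y(\tau')\ge\|y^*\|_\infty\ge y^N(\tau')$. For large $N$ we have $\tau_N\ge t'$, and Lemma \ref{lem:bsde}(iii) gives
\begin{equation}\label{eq:blow}
\widetilde y(0)\le y^N(0)\le\|y^*\|_\infty+\psi(x_0)+C_2T-\varepsilon_1\log\frac{t_1-t_0}{t_1-t'} .
\end{equation}
Letting $t'\uparrow t_1$, we find that \eqref{eq:hyp} implies $\widetilde y(0)=-\infty$.

If $\gamma>1$, then $h\le0$, so \eqref{eq:hyp} holds and $L(0)=1$. If $\gamma<1$ and $\widetilde y$ were bounded, then \eqref{eq:hyp} would hold because $y^N\ge\widetilde y$ and $h$ decreases in $y$. This is a contradiction, so $\widetilde y$ is unbounded. Lemma \ref{lem:loss} completes the proof.
\end{proof}

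\begin{corollary}\label{cor:class}
Fix $T$, $\beta$, $\gamma$, $H$, $\mathscr C$ and a closed convex set $\Gamma\ni0$. The loss stays away from one in every bounded environment if and only if \eqref{eq:cond} fails.
\end{corollary}

\begin{proof}
If \eqref{eq:cond} fails, then $\ell=\infty$ and Theorem \ref{thm:total}(i) applies to every compact $\mathcal M$. If it holds, take constants $r,\rho$, a unit vector $\vv\in\Gamma_\infty$, and
\begin{equation}\label{eq:two}
\mathcal M=\{(r,\rho,0),\ (r,\rho,K\vv)\},\qquad K>0 .
\end{equation}
Since $K\vv/\gamma\in\Gamma$, we have $Q_+-Q_-=|1-\gamma|K^2/(2\gamma^2)$. One of $u_\pm$ does not depend on $K$. The other is monotone in time, and $j$ is bounded on bounded sets, so by \eqref{eq:upm} its value at time zero diverges as $K\to\infty$. Hence $u_+(0)-u_-(0)>\ell$ for large $K$, and Theorem \ref{thm:total}(ii) applies.
\end{proof}

\begin{remark}
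For $\gamma>1$, losses close to one also occur with bounded strategies, for which no limit is needed to define $L$. In Step 2, end the oscillating phase at $\tau_J\wedge t'$ instead of $\tau_J$. Then $p_0$ is bounded and \eqref{eq:blow} still holds, so $L(0)\to1$ as $t'\uparrow t_1$.
\end{remark}

\subsection{Constraints that Increase the Utility Loss}

By Corollary \ref{cor:class}, the loss is never total when $\Gamma=\R^n$. We now show that it can be negligible in the same market in which a constraint makes it total.

\begin{theorem}\label{thm:reversal}
Suppose that $\gamma>1$ and that $\Gamma$ satisfies \eqref{eq:cond}. Fix $T$, $\beta$, $\mathscr C$ and constants $r$ and $\rho$. There is $\bar\theta\in\Gamma_\infty$ with the following property. For each $\varepsilon>0$ there is a stopping time $\varsigma$ such that, for $\theta(t)=\bar\theta\,\mathbf 1_{\{t>\varsigma\}}$,
\[
L(0)<\varepsilon\ \text{ without an investment constraint},\qquad L(0)=1\ \text{ under the constraint }\Gamma .
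\]
\end{theorem}

\begin{proof}
Take $\mathcal M$ as in \eqref{eq:two}, with $K$ so large that $u_+(0)-u_-(0)>\ell$, and put $\bar\theta=K\vv$. Since $\gamma>1$, we have $\m_+=(r,\rho,0)$. Apply the construction of Theorem \ref{thm:total}(ii) with $t_0=0$ and fixed $x_-$, along a sequence for which
\[
x_+\uparrow u_+(0),\qquad x_+-x_0\to0,\qquad t_1\to0 .
\]
Each resulting environment has $L(0)=1$ under $\Gamma$.

By \eqref{eq:submart},
\[
\mathbb P\big(u(\tau_J)=x_-\big)\le\frac{e^{N_0x_+}-e^{N_0x_0}}{e^{N_0x_+}-e^{N_0x_-}}\to0 .
\]
On the complementary event, $u_+(\tau_J)-u(\tau_J)\to0$ uniformly. On $[\tau_J,\varsigma]$ the functions $u$ and $u_+$ solve the same ODE, so Gronwall's inequality gives $u_+(\varsigma)-u_-(\varsigma)=u_+(\varsigma)-u(\varsigma)\to0$ on that event. Since $u_+>u_-$ on $[0,T)$, we obtain $\varsigma\to T$ in probability. Thus $\theta\to0$ boundedly in $dt\otimes d\mathbb P$-measure.

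For the rest of the proof, $y_0$, $y^*$, $\widetilde y$ and $c_0$ refer to these same environments with the constraint set $\R^n$. By Theorem \ref{thm:total}(i) and Lemma \ref{lem:bsde}(i) and (ii), the three values and all relevant $\BMO$ norms are bounded along the sequence. The defect of $y_\flat$ for $f_0$ and for $f^*$ is $O(|\theta|^2)$. Lemma \ref{lem:bsde}(iv) therefore gives $y_0(t)\to y_\flat(t)$ and $y^*(t)\to y_\flat(t)$ in probability, for each $t$.

By \eqref{eq:euler}, the test process $\widehat y:=\lambda y_0+y_\flat/\gamma$ has defect
\[
\D_{\widetilde f}\,\widehat y=h(\widehat y,c_0)-\lambda h^*(y_0)-\frac{h^*(y_\flat)}\gamma+\frac{|\theta|^2}{2\gamma}-\frac{\theta^\top(R-I)\theta}{2\gamma^2}.
\]
This is uniformly bounded and tends to zero in measure. A second application of Lemma \ref{lem:bsde}(iv) gives $\widetilde y(0)\to y_\flat(0)$. Hence $L(0)\to0$ without the constraint.
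\end{proof}

\section{Special Case of the Short-Selling Restriction}\label{sec:special}

In this section, we evaluate the critical width for $\Gamma=\R^n_+$, which is the short-selling restriction of \citet{GS}. Condition \eqref{eq:cond} then reduces to $\bar\eta>1$.

\subsection{Comparative Statics}

\begin{proposition}\label{prop:formula}
Suppose that $\Gamma=\R^n_+$, or that $H=\bar\eta I$ and $\Gamma\ni0$ is any unbounded closed convex set other than $\R^n$. If $\bar\eta\le1$, then $\ell=\infty$. If $\bar\eta>1$, then
\begin{equation}\label{eq:formula}
\ell=\frac1\gamma\log\frac{(\gamma+\bar\eta)(\gamma+\bar\eta-1)}{\bar\eta(\bar\eta-1)}+\log\frac{\bar\eta(\gamma+\bar\eta)}{(\bar\eta-1)(\gamma+\bar\eta-1)} .
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from Proposition \ref{prop:ell}. Let $\bar\eta>1$ and $m:=\gamma+\bar\eta-1$, and put
\[
q_1(s):=\gamma s+ms^2,\qquad q_2(s):=(1+s)+m(1+s)^2 .
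\]
Since $R-I\le mI$, \eqref{eq:q} gives $q(s,\vv)\le|P^\circ\vv|^2q_1(s)+|P\vv|^2q_2(s)$. In both settings, each of $\Gamma_\infty$ and $\Gamma^\circ_\infty$ contains a unit eigenvector of $H$ with eigenvalue $\bar\eta$. Hence $\bar q=\max\{q_1,q_2\}$.

The difference $q_2-q_1=(\gamma+\bar\eta)+(\gamma+2\bar\eta-1)s$ changes sign at $s^*=-(\gamma+\bar\eta)/(\gamma+2\bar\eta-1)$. Therefore
\[
\ell=\int_{-\infty}^{s^*}\frac{ds}{q_1(s)}+\int_{s^*}^\infty\frac{ds}{q_2(s)}
=\frac1\gamma\log\frac{ms^*}{\gamma+ms^*}+\log\frac{1+m(1+s^*)}{m(1+s^*)} ,
\]
and substituting $s^*$ gives \eqref{eq:formula}.
\end{proof}

The critical width \eqref{eq:formula} decreases with $\bar\eta$. It diverges as $\bar\eta\downarrow1$ and is asymptotic to $4/\bar\eta$ as $\bar\eta\to\infty$. A strongly ambiguity-averse investor is therefore exposed even when investment opportunities vary little.

The effect of tightening the constraint is not monotone. For $\gamma>1$ and $\bar\eta>1$, total loss is impossible without a constraint, possible under a short-selling restriction, and impossible again once leverage is also capped. Informally, the extremal environment alternates between shocks that the investor can hedge and shocks that she cannot. Her hedge is switched on and off, and the cost of doing so accumulates. The reference model assigns small probability to long runs of this kind, but a robust evaluation gives them much more weight.

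\subsection{Numerical Illustrations}

Without consumption constraints, $e^w$ is the largest factor by which the wealth-consumption ratio differs between the regimes $\m_+$ and $\m_-$. Table \ref{tab:ell} reports its critical value $e^\ell$.

\begin{table}[h]
\centering
\caption{The critical factor $e^\ell$ under the short-selling restriction.}\label{tab:ell}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $\bar\eta=2$ & $\bar\eta=3$ & $\bar\eta=5$ & $\bar\eta=10$\\ \midrule
$\gamma=4$ & 4.72 & 2.85 & 1.94 & 1.43\\
$\gamma=0.9$ & 9.41 & 4.08 & 2.27 & 1.50\\ \bottomrule
\end{tabular}
\end{table}

Consider the parameters of \citet{GS}: $\gamma=4$, $H=\mathrm{diag}(1,3,5)$, $T=3$, $\beta=1$, $r=0.05$, $\rho=0.015$ and $\theta^\circ=(4.7396,\,0.8333,\,-3.0729)^\top$, with no consumption constraint. Let the market price of risk take the two values $\theta^\circ/2$ and $\theta^\circ$. For $\Gamma=\R^3_+$, we find $Q_+\approx-0.584$ and $Q_-\approx-2.212$. Equation \eqref{eq:upm} gives
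\[
e^{u_\pm(0)}=e^{Q_\pm T}+\frac{e^{Q_\pm T}-1}{Q_\pm},\qquad e^{u_+(0)}\approx1.589,\qquad e^{u_-(0)}\approx0.453 .
\]
The ratio is about $3.5$, well above the critical factor $1.94$. By Theorem \ref{thm:total}, a single switch from $\theta^\circ/2$ to $\theta^\circ$ at a suitable stopping time produces $L(0)=1$ when short-selling is prohibited. In the same market, $L(0)<1$ when short-selling is allowed.

\section{Conclusions}\label{sec:conclusion}

We have studied the cost of ignoring model uncertainty in Brownian markets with bounded coefficients and convex constraints that allow the zero portfolio. For $\gamma>1$ and $\bar\eta\le1$, this cost obeys the sharp bound \eqref{eq:bound}. For any other ambiguity-averse investor in our setting, no bound of this kind exists. For a fixed constraint set, the loss can fail to stay away from one exactly under condition \eqref{eq:cond}, and the comparison of $w$ with $\ell$ decides whether a given range of coefficients permits this. When $\gamma>1$ and $\bar\eta>1$, a short-selling restriction can turn a negligible loss into a total one.

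Theorem \ref{thm:total} does not cover the critical case $w=\ell$. For $\gamma<1$ it shows that the loss comes arbitrarily close to one along some paths, and it does not assert that $L(0)=1$. The extremal environments are path-dependent, and the size of the loss under constraints in calibrated factor models remains a separate question.

\end{document}
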